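# Deciding the Equivalence of Specifications for Infinite Argumentation Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Baroni, Cerutti, Dunne and Giacomin specify an infinite argumentation framework by a regular language of arguments and an *attack expression*. We ask whether one can tell when two specifications describe the same framework. We prove that equality and inclusion of the specified attack relations are decidable, with no restriction on the specifications. The proof rests on a result about words: satisfiable finite-monoid constraints on the repetitions of a word's prefixes have a solution whose length is bounded by a computable function of the monoid, whatever the alphabet. We obtain no explicit complexity bound. Decidability depends on an asymmetry of the formalism, which can erase an unbounded suffix of an argument but only a bounded prefix. If left quotient or reversal is added, equivalence becomes undecidable, already when the arguments are the non-empty binary words.

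## 1. Introduction

An abstract argumentation framework (AF) in the sense of Dung [6] is a directed graph of arguments and attacks. An infinite AF must be described finitely before an algorithm can work on it. In the *AF specifications* of Baroni, Cerutti, Dunne and Giacomin [3], arguments are the words of a regular language, and an attack expression computes the attackers of a word by editing its two ends. The algorithms in [3] decide whether a regular set of arguments is conflict-free, admissible, complete or stable.

Those algorithms examine a single specification. We consider a question about the formalism that appears not to have been raised: *can one decide whether two specifications describe the same framework?* Here "the same" means the same arguments and the same attacks.

Attack expressions define rational relations, for which equivalence is undecidable in general [8]. They also go beyond the synchronous, deterministic and finite-valued relations, for which it is decidable. We prove two results.

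- Inclusion and equivalence are decidable for the full formalism of [3] (Theorem 2).
- If a left quotient or a reversal operator is added, it is undecidable whether a specification over $\{0,1\}^+$ makes every argument attack every argument (Theorem 3).

Section 2 motivates the problem and Section 3 fixes notation. Section 4 gives a normal form. Sections 5 and 6 present the positive and negative results. Section 7 reviews related work and Section 8 concludes. Appendix A recalls facts on words and monoids, and Appendix B contains the proofs.

## 2. Context and motivations

Specifications are written by hand, and one framework usually has many. For example, $I\cdot 0$ and $0\cdot I$ describe the same chain over $0^+$, as noted in [3], but differ over $\{0,1\}^+$. Checking a simplification of an expression is an equivalence problem. Checking that a revision adds no attack is an inclusion problem.

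The procedures of [3] succeed because every set they construct is regular. Comparing two relations does not stay within regular sets.

**Example 1.** Let $\Sigma=\{0,1\}$ and
$$a=\Sigma^+\cdot\big((I/\Sigma^+)\cap\Sigma^+\big).$$
Then $t$ attacks $s$ when a non-empty proper prefix of $s$ is a proper suffix of $t$. For $i,j\ge1$, the word $0^i10^j1$ attacks itself exactly when $i\le j$. Thus even the set of self-attacking arguments is not regular.

## 3. Background notions

### 3.1 Words

Positions of a word $x=x_0x_1\cdots$ are numbered from $0$. We write $x[i,j)$ and $x[i,j]$ for factors, and $x_{\ge i}$ and $x_{>i}$ for suffixes. The occurrence $x[i,j)$ *ends at* $j$. The two quotients are
$$L/K=\{u:uv\in L\text{ for some }v\in K\},\qquad K\backslash L=\{v:uv\in L\text{ for some }u\in K\}.$$
The operators $hd$ and $tl$ return the first letters and the remainders of the non-empty words of a language. The operator $rev$ reverses words.

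### 3.2 AF specifications

**Definition 1** ([3]). *Attack expressions* over $\Sigma$ are generated by
$$p::=\sigma\mid I\mid p\cup p\mid K\cdot p\mid p\cdot K\mid p/K\mid K/p\mid p\cap K\mid hd(p)\mid tl(p),$$
where $\sigma\in\Sigma$ and $K$ is regular. Write $p(s)$ for the language obtained by evaluating $p$ with $I=\{s\}$.

An *AF specification* consists of a finite automaton accepting a set $\mathcal X\subseteq\Sigma^+$ and an attack expression $a$. In the induced framework, $t\in\mathcal X$ attacks $s\in\mathcal X$ if $t\in a(s)$.

Both quotients in this grammar are right quotients. The operation $K\backslash p$ is absent.

## 4. A Normal Form for Attack Expressions

**Definition 2.** For regular languages $U,W,V,U',V'$, the *rule* $[U,W,V;U',V']$ is the relation
$$\{(uwv,\ u'wv'):u\in U,\ w\in W,\ v\in V,\ u'\in U',\ v'\in V'\}.$$
It is *anchored* if $U$ is a single word.

We read a pair as (target, attacker). A product $X\times Y$ of regular languages is the anchored rule $[\varepsilon,\varepsilon,X;\varepsilon,Y]$.

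**Proposition 1.** *The attack relation of an AF specification is effectively a finite union of anchored rules. If left quotient or reversal is added to Definition 1, every finite union of rules is effectively definable.*

## 5. Comparing AF Specifications

To refute an inclusion we need a pair that belongs to one anchored rule and avoids several others. We express this as a problem about one word and the repetitions of its prefixes.

**Definition 3.** Let $M$ be a finite monoid. A *system over $M$* consists of a finite alphabet $\Gamma$ with an end letter $\dashv$, morphisms $g,h:\Gamma^*\to M$, and two sets $A,G$ of records, as described below.

A *candidate* is a word $x$ in which $\dashv$ occurs exactly once, at the end. For $1\le i<|x|$, the *clash at $i$* is $(i,n)$, where $n$ is the length of the longest common prefix of $x$ and $x_{\ge i}$. Its *length* is $n$, and its *mismatch positions* are $n$ and $i+n$. The *records* of a position $m$ and of a clash $(i,n)$ are, respectively,
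$$\big\langle x_m;\ g(x[0,m)),\,h(x);\ h(x_{>m})\big\rangle,$$
$$\big\langle x_n,x_{i+n};\ g(x[0,i)),\,h(x[0,n));\ h(x_{>n}),\,h(x_{>i+n})\big\rangle.$$
Entries after the second semicolon are called *tails*. A *solution* is a candidate with all its records in $A$ and at least one record in $G$.

**Theorem 1.** *From a finite monoid $M$ one can compute a number $\lambda(M)$ such that every solvable system over $M$ has a solution of length at most $\lambda(M)$.*

The proof needs the bound to be independent of the alphabet. Cutting a solution at the occurrences of a prefix gives a shorter solution of another system over $M$, but that system may have many more letters. To control their number, we insert short words that interrupt deeply nested repetitions while preserving the repetition required by $G$. Once the nesting is shallow, most letters can be identified with one another.

**Theorem 2.** *Given two AF specifications, it is decidable whether every attack of the first is an attack of the second, and whether they induce the same framework.*

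Comparing a specification with the expression $I$ gives the following consequence.

**Corollary 1.** *It is decidable whether every argument of a specified framework attacks itself, and hence whether the framework has a non-empty conflict-free set.*

## 6. Adding Left Quotient or Reversal

Reversal is used in [3] to invert attack expressions. Like left quotient, it preserves regularity and distributes over unions. Allowing either operation inside attack expressions nevertheless destroys Theorem 2.

**Theorem 3.** *Fix a regular set $\mathcal X\subseteq\Sigma^+$ containing $p\{u,v\}^*q$ for some words $p,q$ and distinct words $u,v$ of equal length, for example $\{0,1\}^+$. For attack expressions extended by left quotient, or by reversal, each of the following properties of the framework induced on $\mathcal X$ is co-r.e.-complete:*

*a. every argument attacks every argument;*

*b. every argument attacks itself.*

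A rule can compare two places in a word, but it has no direct test for their being adjacent. The reduction therefore forces the word to contain the table of a function, and checks each step of a computation against that table.

## 7. Related Work

Andrews and San Mauro [2] classify reasoning problems for finitary AFs given by programs. In that setting, the existence of a non-empty conflict-free set is r.e.-complete. Corollary 1 shows that it is decidable for all AF specifications.

Equivalence is decidable for synchronous [10], deterministic [4] and finite-valued [18] rational relations; see [13] for an overview of the first two classes. The expression $\Sigma^*\cdot I\cdot\Sigma^*$ defines the factor relation, which over two letters belongs to none of these. Rewriting at both ends of a word, as in Definition 2, has been studied by Karhumäki, Kunc and Okhotin [12] and by Altenbernd [1], with an emphasis on reachability. We know of no earlier solution to the equivalence problem for unions of rules, anchored or not.

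The closest positive result is the decidability of a single negated containment between string terms under regular constraints, due to Havlena, Hečko, Holík and Lengál [11]. Their terms may repeat variables freely. Our constraints quantify over all prefixes and distinguish their contexts. Neither problem is presented as a special case of the other.

The closest negative result is Freydenberger's undecidability of universality for regular expressions with one backreference variable [9]. Those expressions can constrain the text between two occurrences of the variable, which a rule cannot do. Theorem 3 uses the familiar method of describing invalid computations, together with the arithmetic coding of Minsky [14] and Conway [5].

The proof of Theorem 1 borrows return words and derived words from Durand [7], and the tree of borders from Knuth, Morris and Pratt [19]. Relabelling a word while keeping its borders appears in Moore, Smyth and Miller [15]. Lemma 2 adapts the argument of Nešetřil and Ossona de Mendez that structures of bounded tree-depth have bounded cores [16]. Induction on the ideals of a monoid is standard [17]. The main new step is the insertion in Lemma 3.

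## 8. Further Work and Conclusions

Equivalence of AF specifications is decidable, and it ceases to be so when the two ends of an argument are treated symmetrically.

The complexity of the decidable problem remains open. We compute $\lambda(M)$ by a search that is proved to terminate, and we do not know whether it has a primitive recursive bound. Theorem 2 also leaves aside isomorphism of frameworks and equality of their sets of extensions.

## Appendix A. Words and Monoids

Position $n$ is an *ancestor* of position $m$ in $x$ if $n<m$ and $x[0,n)$ is a suffix of $x[0,m)$. This makes the positions a tree with root $0$. The *branch* of $m$ consists of $m$ and its ancestors. The ancestors of $m+1$ are $0$ and the positions $n+1$ such that $n$ is an ancestor of $m$ and $x_n=x_m$. Clashes correspond to ancestor pairs carrying different letters.

A position is *fresh* if its letter differs from the letters of all its ancestors. The *depth* of $m$ is the number of distinct letters on its branch, which equals the number of fresh positions on that branch. The depth of $x$ is the largest depth of a position.

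**Fact 1.** *If $f$ is fresh, every period of a prefix longer than $f$ exceeds $f$. In particular, if $n$ is an ancestor of $m>f$, then $m-n>f$.*

Indeed, a period $p\le f$ would make $f-p$ an ancestor of $f$ with the same letter.

**Fact 2** (stability; see [17]). *In a finite monoid $M$, if $s\in Mt$ and $t\in MsM$, then $t\in Ms$.*

An *ideal* is a possibly empty set $Y\subseteq M$ with $MYM\subseteq Y$. We also use the finite Ramsey theorem for pairs.

## Appendix B. Proofs

### B.1 Proofs of Section 4

**Proof of Proposition 1.** We argue by induction on the expression. The expressions $\sigma$ and $I$ give anchored rules, and union is immediate. The other operations distribute over unions, so we apply each to one anchored rule. We may split its five languages into classes of any chosen morphism into a finite monoid.

- Concatenation with $K$ changes $U'$ or $V'$.
- After splitting, intersection with $K$ keeps or discards the rule. The same method restricts both coordinates to $\mathcal X$.
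- The result of applying $K/(\cdot)$ or $hd$ to a word depends only on its class under a suitable morphism. These operations therefore give products of regular languages.
- For $p/K$, a cut in $v'$ replaces $V'$ by $V'/K$. After splitting, a cut in $u'$ gives a product. For a cut in $w$, write the set of pairs $(w_1,w_2)$ with $w_1w_2\in W$ and $w_2V'\cap K\ne\emptyset$ as a finite union of regular products $W_1\times W_2$. Each gives $[U,W_1,W_2V;U',\varepsilon]$.
- The operator $tl$ gives $[U,W,V;tl(U'),V']$. If $\varepsilon\in U'$, it also gives $[U\sigma,\sigma\backslash W,V;\varepsilon,V']$ for each letter $\sigma$. If also $\varepsilon\in W$, it gives $UV\times tl(V')$.

For the second assertion, an arbitrary rule is defined by
$$U'\cdot\big(((U\backslash I)/V)\cap W\big)\cdot V',$$
and $U\backslash I=rev(rev(I)/rev(U))$. ∎

### B.2 Proofs of Section 5

Fix $M$. A *witness* is a position or clash whose record lies in $G$. Given a further set $H$ of clash records, call a clash *heavy* if its record lies in $H$. An *$L$-solution* is a solution with at most $L$ heavy clashes.

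#### Derived systems

Let $P$ be a non-empty proper prefix of a solution $x$. Cutting $x$ at the end of every occurrence of $P$ gives $x=Pr_1\cdots r_j$. Call the $r_i$ *return words*, including the final one. None is a proper prefix of another.

Take the distinct return words as a new alphabet, with $r_j$ as end letter. Put $h'(r)=h(r)$. For non-final $r$ put $g'(r)=g(\tilde r)$, where $Pr=\tilde rP$, and put $g'(r_j)=1$. The *derived word* is $r_1\cdots r_j$ over this alphabet.

The *expansion* of a candidate $y$ over the new alphabet is $P$ followed by the words named by its letters. In an expansion, occurrences of $P$ end exactly where these words begin.

**Lemma 1.** *There is a derived system over $M$ whose solutions are exactly the candidates that expand to solutions of the original system.*

*Proof.* We define a map $\Phi$ from records of $y$ to sets of records of its expansion. In the formulas below, a tail attached to the final return word is always read as $1$.

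Clashes of $y$ correspond bijectively to clashes of length at least $|P|$ in the expansion. If $r=\alpha c\eta$ and $r'=\alpha c'\eta'$ with letters $c\ne c'$, then $\langle r,r';\lambda,\nu;\rho,\rho'\rangle$ yields
$$\langle c,c';\ \lambda,\ h(P)\nu h(\alpha);\ h(\eta)\rho,\ h(\eta')\rho'\rangle.\tag{1}$$

A position record $\langle r;\lambda,\nu;\rho\rangle$ accounts for the positions inside $r$ and the shorter clashes whose second mismatch position is inside $r$. For each factorisation $Pr=\alpha c\eta$ with $|\alpha|\ge|P|$, their records are
$$\langle c;\ \lambda g(\alpha),\ h(P)\nu;\ h(\eta)\rho\rangle,\qquad
\langle c_0,c;\ \lambda g(\alpha'),\ h(w);\ h(\eta_0)\nu,\ h(\eta)\rho\rangle.\tag{2}$$
The second ranges over $\alpha=\alpha'w$ and $P=wc_0\eta_0$ with $c_0\ne c$.

The remaining records lie inside the initial $P$ and depend only on $\nu=h'(y)$. Include them in the image of every position record. Now take $A'=\{\tau:\Phi(\tau)\subseteq A\}$ and $G'=\{\tau:\Phi(\tau)\cap G\ne\emptyset\}$. ∎

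#### From small depth to few letters

**Lemma 2.** *There is a function $\kappa$, depending only on $M$, such that for every system and every $H$, an $L$-solution of depth at most $D$ yields an $L$-solution with at most $\kappa(D)$ distinct letters.*

*Proof.* The *type* of a letter consists of its values under $g$ and $h$, whether it is $\dashv$, and the sets of monoid tuples that complete it to a position record in $A$ and in $G$. Define the type of an ordered pair of letters from the clash records in $A$, $G$ and $H$ in the same way. The number of types is bounded in terms of $M$.

The fresh positions of the solution $x$ form a tree with at most $D$ levels. Label each node by the type of its letter and the sequence of pair types, in both orders, that it forms with its fresh ancestors. Recursively, let the *class* of a node be its label together with the set of classes of its children. The number of classes is bounded in terms of $M$ and $D$.

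At each node, select one child from each class present among its children. Put $\phi(0)=0$. If $f$ has parent $f'$, let $\phi(f)$ be the selected child of $\phi(f')$ in the class of $f$. Then $\phi$ preserves labels and parents, and its image has bounded size.

For a position $m$, let $\nu(m)$ be the fresh position on its branch that carries $x_m$. Put $x'_m=x_{\phi(\nu(m))}$. If $n$ is an ancestor of $m$ in $x$, then $x'_n=x'_m$ exactly when $x_n=x_m$. When the letters differ, their pair type is preserved.

By induction on $m$, the two words have the same ancestor relation, and hence the same clashes. All monoid entries are unchanged, so membership of each record in $A$, $G$ and $H$ is unchanged. ∎

#### Reducing the depth

Fix $\beta\in M$ and $\Lambda\subseteq M$. Write $\rho\sim\rho'$ if $\beta\rho=\beta\rho'$. Two records are *similar* if they differ only by replacing tails with $\sim$-equivalent ones. A word without $\dashv$ is *light* if its $h$-value lies in $\Lambda$.

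**Lemma 3.** *There is a number $D$, depending only on $M$, with the following property. Suppose that a system, together with $H$, $\beta$ and $\Lambda$, satisfies:*

- *(C1) $\beta h(c)\in M\beta$ for every letter $c\ne{\dashv}$.*
- *(C2) $G$, $H$ and the set of clash records in $A$ are closed under similarity.*
- *(C3) Prefixes of light words are light, and $\beta\in M\beta h(w)$ for every light $w$.*
- *(C4) A clash of length $n$ in a candidate $x$ is heavy if $x[0,n)$ is not light, and is not heavy if $x[0,n]$ is light.*

*If it has an $L$-solution, it has one of depth at most $D+L+1$.*

*Proof.* If $w$ is light and $h(w)\xi=h(w)$, then (C3) gives $\beta\xi=\beta$. By (C1),
$$h(\alpha)\xi\rho\sim h(\alpha)\rho\tag{3}$$
for every $\rho\in M$ and every word $\alpha$ without $\dashv$.

The number $D$ will be a Ramsey number, fixed in Step 1. Call position $m$ *bad* if $x[0,m)$ is light and $m$ has depth greater than $D$. Choose an $L$-solution $x$ that minimises the number of pairs consisting of a bad position and one of its ancestors.

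A position $m$ has at most $L$ ancestors $n$ with $x[0,n)$ not light, since each gives a different heavy clash, at $m-n$. So if there are no bad positions, the depth is at most $D+L+1$.

Suppose instead that $m$ is the first bad position. All earlier positions have depth at most $D$, and $m$ has at least $D$ fresh ancestors. We construct an $L$-solution that contradicts minimality.

**Step 1: choosing five ancestors.** Put $\mu=(g,h)$. For a fresh ancestor $f$ of $m$, let $B_f=x[0,f)$ and $U_f=x[0,f]$. The *context* of an occurrence $x[p,q)$ is $(g(x[0,p)),h(x_{\ge q}))$. Let $C_f$ be the set of contexts of the occurrences of $U_f$.

Fix a witness. If it is a clash, denote it by $(i,n)$, and let $\ell_f$ be the largest $\ell$ with $1\le\ell\le\min(n,f-1)$ such that an occurrence of $B_f$ ends at $i+\ell$. Put $\ell_f=0$ if there is no such $\ell$, or if the witness is a position.

When $\ell_f>0$, let $p_f=i+\ell_f-f$ be the start of that occurrence. Then $\ell_f$ is an ancestor of $f$, so Fact 1 gives
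$$f'<i-p_f<f\qquad\text{for every fresh }f'<f.\tag{4}$$
Thus $p_f$ strictly decreases as $f$ increases. Discard the one value of $f$, if any, with $p_f=0$.

If $D$ is large enough in terms of $M$, Ramsey's theorem gives five remaining ancestors $r<s<t<b<b'$ on which $\mu(B_f)$, $\mu(U_f)$ and $C_f$ are constant, and which satisfy one of the following.

- **(I)** $\ell_{f'}\le f$ for all $f<f'$ among the five.
- **(II)** $\ell_{f'}>f$ for all such pairs, and $\mu(x[p_{f'},p_f))$ has the same value $\theta$ whenever $s\le f<f'$.

In case (II), the triple $s,t,b$ shows that $\theta^2=\theta$. Write $B=B_b$, $d=x_b$ and $U=Bd$.

**Step 2: the insertion.** Let $b=e_0<e_1<\dots<e_J$ be the ends of the occurrences of $B$. These *insertion points* are $b$ and its descendants, so they include $m$.

Since $B_t$ is a suffix of $B$, we can write $B=\pi U_r\omega$ with $U_r\omega=B_t$. From $\mu(B_r)=\mu(B_t)=\mu(B)$ we get $\mu(\pi U_r)=\mu(U_r)$. Fact 1 gives $|\omega|=t-r-1\ge r$.

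In case (I), call every insertion point *ordinary*.

In case (II), a second factorisation is needed to protect the witness. Put $\pi'=x[p_b,p_s)$. Since $\ell_s<s<\ell_b\le n$, the word $B$ begins with $\pi'B_sc$, where $c=x_{\ell_s}$. Since $s$ is fresh, $c\ne x_s$. Write $B=\pi'U_r\omega'$.

By (4), $i-p_s>r$, so $|\omega'|\ge\ell_b>r$. Also $U$ begins with $\pi'$, and therefore $\mu(\pi'U_r)=\theta\mu(U)=\mu(U)$.

Since $p_b>0$, position $i+\ell_b$ is a proper descendant of $b$. Let $z$ be the child of $b$ on its branch, and write $x[0,z)=\zeta B$. Call $z$ and its descendants *special*, and all other insertion points ordinary. Fact 1 gives $|\zeta|>b$. We claim that
$$\mu(\zeta\pi')=\mu(\zeta).\tag{5}$$
Both $\zeta$ and $x[p_{b'},p_b)$ are suffixes of $x[0,p_b)$. If $\zeta$ is the longer, $\mu(\zeta)$ is a left multiple of $\theta$. Otherwise $\theta$ is a left multiple of $\mu(\zeta)$. As $\zeta$ begins with $\pi'$, Fact 2 in $M\times M$ again makes $\mu(\zeta)$ a left multiple of $\theta$. Idempotence proves (5).

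In both cases, let $(\pi_j,\omega_j)$ be $(\pi,\omega)$ if $e_j$ is ordinary and $(\pi',\omega')$ if it is special. We have
$$B=\pi_jU_r\omega_j,\qquad\mu(\pi_jU_r)=\mu(U_r)=\mu(U),\qquad r\le|\omega_j|<b.\tag{6}$$
Insert $d\omega_j$ immediately before each position $e_j$. With $a_j=e_j-|\omega_j|$, the resulting candidate is
$$x^*=x[0,e_0)\ d\ x[a_0,e_1)\ d\ \cdots\ d\ x_{\ge a_J}.$$
Call the displayed factors of $x$ *segments*, and the displayed letters $d$ *separators*. Every position of a segment is a copy of an old position. Each old position has one *main copy*, which was not inserted.

**Step 3: position records.** By (6), $\mu(x[0,e_j)d)=\mu(x[0,a_j))$. Induction from the left shows that prefixes ending in segments have their old $\mu$-values. In particular, $h(x^*)=h(x)$.

Every segment except the last ends with $B_r$, and
$$h(B_rd\omega_j)=h(U\omega_j)=h(B)=h(B_r).$$
Induction from the right shows that the separator at $e_j$ has tail $h(x_{\ge a_j})$, and that copies have their old tails except within these final occurrences of $B_r$. There a tail $h(\alpha)h(x_{\ge e_j})$ becomes $h(\alpha)h(d\omega_j)h(x_{\ge e_j})$. By (3), every copy thus has a tail $\sim$-equivalent to its old one.

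Position records in $A$ need not be closed under similarity, so the separators and the final occurrences of $B_r$ need a further argument. Put $\lambda=g(x[0,e_j-b))$. The occurrence of $U_r$ ending at $a_j$ has context $(\lambda g(\pi_j),h(x_{\ge a_j}))$. Since $C_r=C_b$, some occurrence of $U$ in $x$ has the same context. Call it the *twin* of $e_j$.

For $r<q\le b$, the prefix of $x$ ending at offset $q$ of the twin has $g$-value
$$\lambda g(\pi_j)g(x[0,q))=\lambda g(x[0,q)).\tag{7}$$
Fact 1 gives $b-r>r$. The separator and the $r$ positions before it therefore have exactly the records of the last $r+1$ positions of the twin. So all position records of $x^*$ lie in $A$.

**Step 4: clash records.** The word $x^*$ begins with $U$, and no occurrence in $x^*$ of a prefix of $B$ contains a separator. Otherwise, the length of the part before its first separator would be an ancestor of $b$ carrying $d$, contrary to freshness.

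Consider a clash of $x^*$ of length $l<b$. If its second mismatch position is in a segment, the clash is a copy of an old one and has a similar record. If that position is a separator, $l$ is an ancestor of $b$, so $b-l>r$. By (7), the twin contains a clash with a similar record. In both cases the record lies in $A$, and the clash is not heavy by (C4).

A clash of length at least $b$ begins with an occurrence of $B$. This occurrence lies in one segment and, by the length bound in (6), at its end. Let $e_j$, with $j\ge1$, be the corresponding insertion point.

*Suppose $e_j$ is ordinary.* Let $l$ be the length of the old clash at $e_j-b$. Translation by $e_j-b$ maps the insertion points in $[b,l]$ bijectively onto those in $[e_j,e_j-b+l]$. It preserves their kind: $b$ and $e_j$ are both ordinary, and any later point is an ancestor of its translate, so both lie in the subtree of the same child of $b$.

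The insertions on the two sides therefore agree. The new mismatch positions are the main copies of the old ones, and the records are similar. Distinct new clashes of this form come from distinct old clashes.

*Suppose $e_j$ is special.* Write $B_s=U_ry$ and $B_t=B_sx_s\eta$. Then $\omega=yx_s\eta$, whereas $\omega'$ begins with $yc$. The new clash thus has common prefix $Uy$ and letters $x_s,c$. Compare it with the old clash of length $s$ at $e_j-b+|\pi'|$.

- The letters agree, and $h(Uy)=h(B_s)$.
- The $g$-entries agree by (5), since $\zeta$ ends at $e_j-b$.
- The second mismatch position is a copy of the old one, so the second tails are equivalent.
- The new first tail is equivalent to $h(\eta)h(x_{\ge b})$. The old one is $h(\eta)h(x[t,b))h(x_{\ge b})$. These are equivalent by (3), because $h(B_t)=h(B)$.

The new clash therefore has its record in $A$ and is not heavy. We conclude that all records of $x^*$ lie in $A$, and at most $L$ clashes are heavy.

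**Step 5: the witness survives.** If the witness is a position, its main copy has a similar record.

For a witness $(i,n)$, put $n'=\min(n,b-1)$. We show that one segment contains $x[i,i+n']$. This is clear if no insertion point is at most $i+n'$. Otherwise let $e_j$ be the last such point. Either $e_j\le i$ or $e_j=i+\ell_b$. In the latter case $|\omega_j|\ge\ell_b$: in case (I) we have $\ell_b\le r$, and in case (II) this point is special. Thus $a_j\le i$, and the segment starting at $a_j$ is as required.

If $n<b$, this segment contains a copy of the witness, with a similar record. If $n\ge b$, Step 4 gives a clash with a similar record provided that $i+b$ is ordinary. Were it special, occurrences of $\zeta$ would end at both $i$ and $p_b$. Then $\zeta$ would have period $i-p_b<b$, contrary to Fact 1. Hence $x^*$ is an $L$-solution.

**Step 6: the measure decreases.** An inserted position corresponds to a position $q\le b$ of the initial $U$ with the same letter. Take $q=b$ for a separator, and otherwise use the suffix $\omega_j$ of $B$.

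By Step 4, its ancestors smaller than $b$ are ancestors of $q$. Its other ancestors carry its own letter, except at the mismatch of a special clash. There the additional letter is $x_s$, and $s$ is an ancestor of $q=|\pi'|+s$. Its depth is therefore at most that of $q<m$, so it is not bad.

Again by Step 4, the ancestors of a main copy are main copies of old ancestors. Lightness of its prefix is unchanged by Step 3. Thus every bad position of $x^*$ is the main copy of a bad position of $x$, and has no new ancestors.

Finally, $m$ loses an ancestor. If $m$ is ordinary, its main copy follows a separator and $\omega$, with $|\omega|<t$, so it loses $t$. If $m$ is special, it loses $b$, because by Step 4 the repetition starting at $m-b$ cannot extend through $\omega'$. This contradicts the choice of $x$. ∎

#### Existence of a bound

**Lemma 4.** *The lengths of shortest solutions of solvable systems over $M$ are bounded.*

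*Proof.* Put $k=|M|+1$. We prove the following statement by induction on the size of an ideal $Y$.

> There is a number $L_Y$ such that, if a system has a solution whose factors of length $k$ all have $h$-value in $Y$, then it has a solution of length at most $L_Y$.

For $Y=\emptyset$, take $L_Y=k$. The case $Y=M$ is the lemma.

For $Y\ne\emptyset$, choose $s\in Y$ with $MsM$ maximal, and let $Y'=\{t\in Y:MtM\ne MsM\}$. This is a smaller ideal. Put $L=L_{Y'}$, and call a clash heavy when the $h$-value of its common prefix lies in $Y'$. With $D$ from Lemma 3, set
$$K=\max\{L,\kappa(D+L+1)\},\qquad T=(K+1)k+1.$$

Let $x$ be a solution as in the statement. We may assume $|x|\ge2$. Call a non-empty prefix $P$ of $x$ *good* if

- no proper prefix of $P$ has $h$-value in $Y'$, and
- $P$ is a proper prefix of some $L$-solution in which it has at most $K$ distinct return words.

**A good prefix exists.** If no proper prefix of $x$ has value in $Y'$, take $x$ without its last letter. Otherwise let $Q$ be the shortest prefix with $h(Q)\in Y'$. It is non-empty because $Y'\ne M$.

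Suppose occurrences of $Q$ start at $q_0<\dots<q_{|M|}<q_0+|Q|$. Two of the values $h(x[q_j,q_{|M|}))$ coincide, say for $j<j'$. Then $Q$ has the same value as its proper prefix $x[q_{j'},q_j+|Q|)$, which is impossible.

It follows that any $k$ consecutive return words of $Q$ together contain $Q$, and so have value in $Y'$. By induction, the derived system has a solution of length at most $L$. Its expansion has at most $L$ occurrences of $Q$, which shows that $Q$ is good.

Let $P$ be the shortest good prefix, and let $x'$ be a corresponding $L$-solution.

**The prefix $P$ has at most $2T$ distinct letters.** Suppose it has more. Removing its last $T$ letters leaves a word of length greater than $T$ with no period at most $T$. Hence, for each position $m$ of $x'$, the set
$$Z(m)=\{n:|P|-T\le n<|P|,\ P[0,n)\text{ is a suffix of }x'[0,m)\}$$
has at most one element.

For a clash $(i,n)$ with $n\ge|P|$, the set $Z(n)=Z(i+n)$ is determined by the longest common prefix of two distinct return words. There are at most $K-1$ such prefixes. Let $m_0$ be a witness position, or the second mismatch position of a witness clash. All these sets, together with $Z(m_0)$, contain at most $K$ numbers. We can therefore choose
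$$[p-k,p)\subseteq[|P|-T,|P|-1)$$
avoiding them. For a clash with $p\le n<|P|$, the set $Z(n)=Z(i+n)=\{n\}$ also avoids this interval.

Put $P_0=P[0,p)$, and let $\beta$ be the $h$-value of its last $k$ letters. Then $\beta\in Y\setminus Y'$.

Let $m$ be $m_0$ or a mismatch position of a clash of length at least $p$. By the choice of $p$, no occurrence of $P_0$ ends at any of $m+1,\dots,m+k$. So if $m$ lies in a non-final return word of $P_0$, the remainder $\eta$ of that word has length at least $k$. Consequently
$$h(\eta)\in M\beta.\tag{8}$$

Let $y$ be the derived word of $x'$ at $P_0$. Define a system on its alphabet, with the derived morphisms, as follows.

- The allowed records are the position records of $y$ and all records similar to its clash records.
- The goal records are those similar to one fixed record of $y$ that accounts for the witness under $\Phi$.
- A clash is heavy if the clash given by (1) is heavy.
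- A word $w$ without the end letter is light if $h(P_0)h'(w)\notin Y'$.

By (1), (2) and (8), passing to similar records does not change the expanded clash records or the expanded witness record. Thus $L$-solutions of this system expand to $L$-solutions of the original system, and $y$ is one of them.

We check the hypotheses of Lemma 3. Condition (C1) holds because $P_0r$ ends with $P_0$ for every non-final return word $r$. Conditions (C2) and (C4) follow from the construction and (1). Prefixes of light words are light because $Y'$ is an ideal. For light $w$, both $\beta$ and $\beta h'(w)$ lie in $Y\setminus Y'$ and so generate the same ideal. Condition (C1) and Fact 2 now give the rest of (C3).

Lemmas 3 and 2 yield an $L$-solution with at most $K$ distinct letters. Its expansion shows that $P_0$ is good, contrary to the choice of $P$.

**Conclusion.** On a branch of $x'$, the positions smaller than $|P|$ carry at most $2T$ letters. The other positions of the branch all follow their last preceding occurrence of $P$ by the same word. Distinct letters at those positions thus belong to distinct return words, so there are at most $K$ of them.

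The depth of $x'$ is therefore at most $2T+K$, and Lemma 2 gives a solution with at most $\kappa(2T+K)$ distinct letters. Restrict the system to those letters. Up to renaming, there are finitely many systems over $M$ of that size. Let $L_Y$ be the largest length of a shortest solution among the solvable ones. ∎

#### Computing the bound

**Lemma 5.** *If a system has a solution whose first letter occurs at most $n$ times, it has a solution of length at most*
$$\varphi(n)=1+n(n^2+1)|M|^{4n}.$$

*Proof.* Take a shortest such solution, which we may assume has more than one letter. Write the successive return words of its first letter as left-aligned rows. Mark the columns containing the last letter of a row, the first difference between two rows, or the position or second mismatch position of a fixed witness. At most $n^2+1$ columns are marked.

Suppose the longest row contains an unmarked interval $[p,q)$ of at least $|M|^{4n}$ columns. Every row either covers this interval or ends before it. There are two cuts $j<j'$ in $[p,q]$ such that, in every covering row $r$, both $g$ and $h$ agree on $r[p,j)$ and $r[p,j')$, and on $r[j,q)$ and $r[j',q)$.

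Delete the columns $[j,j')$. Equal rows remain equal, first differences remain, and all surviving positions and clashes keep their records. No clash is created, and the witness survives. This contradicts minimality. Hence each row has length at most $(n^2+1)|M|^{4n}$. ∎

**Proof of Theorem 1.** Write $\ell(\mathcal S)$ for the length of a shortest solution of a solvable system $\mathcal S$. If $\ell(\mathcal S)>1$, deriving such a solution at its first letter gives a system $\mathcal S'$. By Lemmas 1 and 5,
$$\ell(\mathcal S')<\ell(\mathcal S)\le\varphi(\ell(\mathcal S')).$$
Thus, if some system has $\ell(\mathcal S)>n\ge1$, the least such value is at most $\varphi(n)$. Restricting to the letters of a shortest solution preserves that value.

For $n=1,2,\dots$, test whether some system over $M$ with at most $\varphi(n)$ letters satisfies $n<\ell(\mathcal S)\le\varphi(n)$. Each test is finite. By Lemma 4, some test has a negative answer, and that $n$ is a valid bound $\lambda(M)$. ∎

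**Proof of Theorem 2.** Equality of the regular argument sets is decidable. By Proposition 1, it remains to decide whether some pair $(s,t)$ lies in an anchored rule $R_0$ and in none of the anchored rules $R_1,\dots,R_j$.

Let $k$ bound the lengths of the single words forming their first components. Each of the finitely many targets shorter than $k$ gives an inclusion test between regular languages. For longer targets, fix their first $k$ letters, say $u_0$, and remove them.

In a rule $[u,W,V;U',V']$, pairs with $|uw|<k$ give finitely many products. The remaining pairs require $u_0=uu_1$ for some $u_1$, and give $[\varepsilon,u_1\backslash W,V;U'u_1,V']$. We may therefore assume that every rule has first component $\varepsilon$.

Represent $(s,t)$ by $x=s\#t{\dashv}$, using two new letters. Say that a clash $(i,n)$ *certifies* $[\varepsilon,W,V;U',V']$ if $x[0,i)\in\Sigma^*\#U'$ and there is a factorisation $x[0,n)=w\alpha$ with
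$$w\in W,\qquad\alpha x_{\ge n}\in V\#\Sigma^*{\dashv},\qquad\alpha x_{\ge i+n}\in V'{\dashv}.$$
The pair belongs to the rule exactly when some clash certifies it.

Let $\psi$ be a morphism into a finite monoid that recognises all these languages and $\Sigma^*\#\Sigma^*{\dashv}$. As a function of a word $z$, the set $\{(\psi(w),\psi(\alpha)):w\alpha=z\}$ takes finitely many values, each on an effectively regular language. Choose $g=h$ to recognise those languages and the classes of $\psi$. Certification then depends only on the record of the clash.

Let $A$ contain the position records whose entry $h(x)$ indicates membership in $\Sigma^*\#\Sigma^*{\dashv}$, and the clash records that certify none of $R_1,\dots,R_j$. Let $G$ contain the clash records that certify $R_0$. The solutions are exactly the encodings of the required pairs. Theorem 1 reduces their existence to a finite search. ∎

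### B.3 Proofs of Section 6

**Proof of Theorem 3.** The attackers of a word form an effectively regular set, so both properties are co-r.e. We prove hardness.

**The computation.** Take a two-counter machine with an r.e.-complete halting problem [14] that empties its counters before halting. Following [5, 14], encode state $s$ and counters $i,j$ by $\pi_s2^i3^j$. Here the $\pi_s$ are distinct primes above $3$, except that the halting state has $\pi_s=1$. Put $d=6\prod_s\pi_s$.

On integers divisible by exactly one state prime, let $f$ multiply by the positive rational that performs the appropriate instruction. On other positive integers, let $f$ be the identity. The multiplier depends only on the residue modulo $d$, and its denominator divides $d$. Hence there are positive integers $\alpha_r$ with
$$f(r+jd)=f(r)+j\alpha_r\qquad(1\le r\le d,\ j\ge0).$$
Whether the $f$-orbit of a given $n$ contains $1$ is r.e.-complete.

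**The words.** Over $\Gamma=\{0,1,\#\}$, encode a list of positive integers by $10^{n_0}10^{n_1}1\cdots0^{n_l}1$. Let $F_n$ be the regular set of words $T_1\#\cdots\#T_d\#C$ in which

- $T_r$ is a list with an even number of entries, beginning with $r,f(r),r+d$;
- $C$ is a list beginning with $n$ and ending with $1$.

A *site* is a pair of consecutive entries. A site $(t_j,t_{j+1})$ of $T_r$ has kind $E_r$ or $O_r$ according as $j$ is even or odd. Sites of $C$ have kind $C$.

The condition $S(\theta,\theta',e,e')$ says that, whenever $(m,j)$ is a site of kind $\theta$ and $(m+e,j')$ is a site of kind $\theta'$, we have $j'=j+e'$. Call a word of $F_n$ *correct* if, for every $r$, it satisfies
$$S(E_r,E_r,d,\alpha_r),\qquad S(O_r,O_r,\alpha_r,d),\qquad S(E_r,C,0,0),$$
and no entry of $C$ exceeds the penultimate entry of $T_r$.

In $T_r$ we have $t_2-t_0=d$. Applying the first two conditions alternately to the sites at $j$ and $j+2$ shows that $t_{j+2}-t_j$ equals $d$ for even $j$ and $\alpha_r$ for odd $j$. Therefore
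$$(t_{2j},t_{2j+1})=(r+jd,\ f(r+jd)).$$
The size condition ensures that every entry of $C$ occurs as some $t_{2j}$ in the table for its residue. The third condition then forces $C$ to follow $f$.

Conversely, an orbit reaching $1$, together with sufficiently long tables, gives a correct word. So a correct word exists exactly when the orbit of $n$ contains $1$.

**The rules.** Let $L_{E_r}$ consist of the words that end in $1$, contain $r-1$ symbols $\#$, and have an odd number of $1$s in their last $\#$-free block. Define $L_{O_r}$ with an even number instead. Let $L_C$ consist of the words that end in $1$ and contain $d$ symbols $\#$.

A word $z\in F_n$ has a site $(m,j)$ of kind $\theta$ exactly when $z\in L_\theta0^m10^j1\Gamma^*$. It therefore violates $S(\theta,\theta',e,e')$ exactly when $(z,z)$ lies in one of
$$[L_\theta,\ 0^*10^*,\ 1\Gamma^*;\ L_{\theta'}0^e,\ \{0^l:l\ne e'\}1\Gamma^*],$$
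$$[L_\theta,\ 0^*10^*,\ 0^+1\Gamma^*;\ L_{\theta'}0^e,\ 1\Gamma^*].$$
These cover the violations with $j'\ge j$ and $j'<j$, respectively. It violates the size condition for $T_r$ exactly when $(z,z)$ lies in
$$[L_{E_r},\ 0^+,\ 10^+1\#\Gamma^*;\ L_C,\ 0\Gamma^*].$$

Take all these rules and the product of the complement of $F_n$ with $\Gamma^*$. Add the inequality relation, which is the union of the rules $[\varepsilon,\Gamma^*,V;\varepsilon,V']$ for distinct $V,V'$ among $\{\varepsilon\}$, $0\Gamma^*$, $1\Gamma^*$ and $\#\Gamma^*$. The resulting relation contains every pair except the pairs $(z,z)$ with $z$ correct.

**Transfer to $\mathcal X$.** Let $\phi$ send the three letters of $\Gamma$ to distinct words of $\{u,v\}^2$. The map $z\mapsto p\phi(z)q$ is injective and has a regular image in $\mathcal X$. It sends the rule $[U,W,V;U',V']$ to
$$[p\phi(U),\ \phi(W),\ \phi(V)q;\ p\phi(U'),\ \phi(V')q].$$
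Add the two products containing all pairs with a coordinate outside that image. Proposition 1 gives an extended attack expression for the union.

In the induced framework, the only missing attacks are the self-attacks of encoded correct words. Both (a) and (b) therefore hold exactly when the orbit of $n$ avoids $1$. ∎

## References

[1] J.-H. Altenbernd. On bifix systems and generalizations. *LATA*, 2008.

[2] U. Andrews and L. San Mauro. Complexity in finitary argumentation (extended version). arXiv:2508.16986, 2025.

[3] P. Baroni, F. Cerutti, P. E. Dunne and M. Giacomin. Automata for infinite argumentation structures. *Artificial Intelligence* 203, 2013. arXiv:1810.04892.

[4] M. Bird. The equivalence problem for deterministic two-tape automata. *J. Comput. Syst. Sci.* 7, 1973.

[5] J. H. Conway. Unpredictable iterations. *Proc. Number Theory Conference*, Boulder, 1972.

[6] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77, 1995.

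[7] F. Durand. A characterization of substitutive sequences using return words. *Discrete Math.* 179, 1998.

[8] P. C. Fischer and A. L. Rosenberg. Multitape one-way nonwriting automata. *J. Comput. Syst. Sci.* 2, 1968.

[9] D. D. Freydenberger. Extended regular expressions: succinctness and decidability. *Theory Comput. Syst.* 53, 2013.

[10] C. Frougny and J. Sakarovitch. Synchronized rational relations of finite and infinite words. *Theoret. Comput. Sci.* 108, 1993.

[11] V. Havlena, M. Hečko, L. Holík and O. Lengál. Negated string containment is decidable. arXiv:2506.22061, 2025.

[12] J. Karhumäki, M. Kunc and A. Okhotin. Communication of two stacks and rewriting. *ICALP*, 2006.

[13] C. Löding and C. Spinrath. Decision problems for subclasses of rational relations over finite and infinite words. *Discrete Math. Theor. Comput. Sci.* 21(3), 2019.

[14] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

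[15] D. Moore, W. F. Smyth and D. Miller. Counting distinct strings. *Algorithmica* 23, 1999.

[16] J. Nešetřil and P. Ossona de Mendez. Tree-depth, subgraph coloring and homomorphism bounds. *European J. Combin.* 27, 2006.

[17] J.-É. Pin. *Varieties of Formal Languages*. Plenum, 1986.

[18] A. Weber. Decomposing finite-valued transducers and deciding their equivalence. *SIAM J. Comput.* 22, 1993.

[19] D. E. Knuth, J. H. Morris and V. R. Pratt. Fast pattern matching in strings. *SIAM J. Comput.* 6, 1977.
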